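# Small-Dimensional Linear Programming and Convex Hulls with Fewer Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, complete proofs of two bounds of Seidel, using simplified versions of his randomized algorithms. A linear program with $m$ constraints in $d$ variables, possibly degenerate, unbounded, or infeasible, can be solved with an expected $O(d!\,m)$ arithmetic operations. Our proof needs no bounding box, no rule for breaking ties between optima, and no separate one-dimensional algorithm. For fixed $d>3$, the convex hull of $n$ points in general position in $\mathbb R^d$ can be constructed in expected time $O(n^{\lfloor d/2\rfloor})$. Here our proof needs no linear programming subroutine, no conflict graph or history, and no sorting.

## 1. Introduction

That linear programs with a fixed number of variables can be solved in linear time goes back to Megiddo and Dyer [M], [D]. Randomization later led to much simpler methods, notably those of Clarkson [C], Seidel [S1], and Sharir and Welzl [SW], and to a subexponential dependence on the dimension [K], [MSW]. Seidel's algorithm, with expected running time $O(d!\,m)$, is generally regarded as the simplest. It inserts the constraints in random order, and whenever the current optimum is cut off it recurses on the hyperplane responsible.

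For well-behaved programs the analysis of this algorithm takes a paragraph. To cover all programs, Seidel adds a bounding box and a lexicographic choice among the optima, and he detects infeasibility in a special routine for $d=1$. The box has symbolic size, and two of its sides become new constraints at every descent, so all constraints have to carry a symbolic right-hand side.

In Section 2 we keep the recursion and remove these additions. We minimize $\|x\|^2-\lambda\,c\cdot x$ for one symbolically large number $\lambda$, and leave the constraints as they are. Every feasible subproblem then has exactly one optimum. A single argument about a line segment shows both that the algorithm is correct and that $d$ constraints determine the optimum, without duality or Helly's theorem. The ingredients are known. Welzl [W] carried Seidel's recursion over to nonlinear problems, and Wang et al. [Wa] apply it to minimum-norm problems, in the procedure closest to ours. Distance from a point serves as an objective with unique optima in [Am], and perturbing a linear objective by a small convex term is due to Mangasarian and Meyer [MM]. Our contribution is to combine them into a short proof that covers every linear program.

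Section 3 treats convex hulls in fixed dimension $d>3$. The worst-case optimal bound $O(n^{\lfloor d/2\rfloor})$ was obtained in expectation by Clarkson and Shor [CS], and deterministically by Chazelle [Ch]. The difficult step of an incremental algorithm is to find one facet visible from the new point. For this [CS] maintains a conflict graph and [CMS] searches the history of the construction. In [S1] a linear program is solved, and a dictionary of ridges translates its answer into a position in the facet graph.

We observe that it suffices to draw some facets at random and climb from the best one. This is Aldous's method for local search [Al]. It has geometric relatives in jump-and-walk point location [MSZ] and in sublinear algorithms for three-dimensional polytopes [CLM], but we have not seen it used for the optimal convex hull bound. Its analysis takes three sentences, and it makes the second theorem independent of the first.

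Both sections retain Seidel's backwards analysis: given the set of the first $i$ objects in a random order, each of them is equally likely to have come last. We do not improve on that step, only on the rest of the two proofs. Throughout, an arithmetic operation or comparison on real numbers, or the choice of a uniformly random index, takes unit time.

## 2. Linear Programming

We wish to maximize $c\cdot x$ over the set $P\subseteq\mathbb R^d$ defined by $m\ge1$ constraints $a\cdot x\le b$. A normal $a$ may be zero, and repeated constraints count as different ones.

We begin with a problem that has fewer exceptional cases: minimize
$$f(x)=x^{T}Ax-q\cdot x\qquad(A\text{ symmetric and positive definite})$$
subject to a set $H$ of $n$ constraints in $\mathbb R^k$. The function $f$ is strictly convex and has bounded sublevel sets. Hence every feasible $G\subseteq H$, including the empty set, has a unique minimizer $\operatorname{opt}(G)$.

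The problem keeps its form when restricted to a hyperplane. Solving the equation of the hyperplane for one variable gives a parametrization $x=My+r$ with $y\in\mathbb R^{k-1}$. Constraints turn into constraints, and, up to an additive constant, $f$ turns into the function with data
$$A'=M^TAM,\qquad q'=M^T(q-2Ar).\tag{1}$$
Since $M$ has independent columns, $A'$ is positive definite.

Here is the entire algorithm.

> **Min**$(f,H)$
>
> 1. Set $x=\frac12A^{-1}q$, the unconstrained minimizer of $f$.
> 2. Arrange $H$ in a fresh, uniformly random order $h_1,\dots,h_n$.
> 3. For $i=1,\dots,n$, if $x$ violates $h_i$, do the following. If $h_i$ has normal zero, halt the whole computation and report "infeasible." Otherwise restrict $f$ and $h_1,\dots,h_{i-1}$ to the boundary hyperplane of $h_i$, call **Min** there, and let $x$ be the point of that hyperplane which it finds.
> 4. Return $x$.

No base case is needed, since $\mathbb R^0$ is a single point and all normals in it are zero. Write $H_i=\{h_1,\dots,h_i\}$. A *certificate* for a feasible set $G$ is a subset $B\subseteq G$ with $|B|\le k$ and $\operatorname{opt}(B)=\operatorname{opt}(G)$.

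**Lemma 1.** *If $H$ is infeasible, **Min** reports this. Otherwise it returns $\operatorname{opt}(H)$, and $H$ has a certificate.*

*Proof.* We use induction on $k$. Within a call we show that the computation halts in the first step $i$ for which $H_i$ is infeasible, and that after each step $i$ with $H_i$ feasible, $x=\operatorname{opt}(H_i)$ and $H_i$ has a certificate. For $i=0$ the empty certificate will do. If $y=\operatorname{opt}(H_{i-1})$ satisfies $h_i$, then the optimum and the certificate carry over.

So let $y$ violate $h_i$. If $H_i$ is infeasible, then either $h_i$ has normal zero or the subproblem is infeasible, and the computation halts. Suppose that $H_i$ is feasible. Then $h_i$ has a nonzero normal, and for every point $z$ satisfying $h_i$ the segment $yz$ meets the boundary of $h_i$ in a point $z'$. By convexity,
$$z'\text{ satisfies every member of }H_{i-1}\text{ that }z\text{ satisfies, and }f(z')\le\max\{f(y),f(z)\}.\tag{2}$$
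Choosing $z$ feasible for $H_i$ shows that the subproblem is feasible. Let $x$ be the optimum that the subcall returns, and let $B'\subseteq H_{i-1}$, $|B'|\le k-1$, be a certificate for the subproblem. The point $x$ satisfies $H_i$, and $f(y)<f(x)$ because $y$ is the unique optimum of $H_{i-1}$.

If some $z$ satisfying $B'\cup\{h_i\}$ had $f(z)<f(x)$, then by (2) the point $z'$ of the hyperplane would satisfy $B'$ and have $f(z')<f(x)$. This contradicts the choice of $B'$. Thus $x=\operatorname{opt}(B'\cup\{h_i\})=\operatorname{opt}(H_i)$. □

We turn to the running time. Let the *size* of a call be its number of constraints plus one, so that a subcall made in step $i$ has size $i$. Charge each call for the preparation of its input, for its own steps apart from subcalls, and for converting its answer to the coordinates of its caller. In dimension $k$ this is $O((k+1)^3)$ per unit of size.

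**Lemma 2.** *In a run of **Min** on $m$ constraints in $\mathbb R^d$, the expected total size $S_k$ of the calls of dimension $k$ is at most $2(m+1)\,d!/k!$.*

*Proof.* Consider a call of dimension $k\ge1$ with $n$ constraints. Before it shuffles them, fix a certificate for each feasible subset, as Lemma 1 permits. If step $i$ makes a feasible subcall, then $H_i$ is feasible and $\operatorname{opt}(H_{i-1})\ne\operatorname{opt}(H_i)$. The certificate of $H_i$ is then not contained in $H_{i-1}$, so it contains $h_i$. Given the set $H_i$, this has probability at most $k/i$. Hence the feasible subcalls have expected total size at most $\sum_{i=1}^n(k/i)\,i=kn$.

An infeasible call never returns, so the whole run contains at most one such call of each dimension. Therefore
$$S_d=m+1,\qquad S_{k-1}\le kS_k+(m+1).$$
Multiplying by $(k-1)!$ and telescoping gives $k!\,S_k\le(m+1)\sum_{j=k}^d j!\le2(m+1)\,d!$. □

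It remains to choose $f$.

**Theorem 1.** *A linear program with $m\ge1$ constraints in $d$ variables can be solved in expected time $O(d!\,m)$, with an absolute implied constant. The algorithm always answers correctly: it reports infeasibility, returns an optimal point, or returns a direction in which the program is unbounded.*

*Proof.* Run **Min** on $f(x)=\|x\|^2-\lambda\,c\cdot x$, treating $\lambda$ as an indeterminate. By (1), in every call the matrix $A$ and the constraints are free of $\lambda$, while $q$ and $x$ are affine in $\lambda$. The only tests involving $\lambda$ therefore ask for the sign of some $\alpha+\beta\lambda$. Answer with the sign of $\beta$, or with that of $\alpha$ if $\beta=0$. This costs a constant factor in time.

The given input has finitely many possible runs, each with finitely many tests. So for all sufficiently large real $\lambda$ these runs are exactly the runs of **Min** with that value of $\lambda$, and both lemmas apply. The expected time is
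$$O\Bigl(\sum_{k=0}^d(k+1)^3S_k\Bigr)=O\Bigl(d!\,m\sum_{k\ge0}\frac{(k+1)^3}{k!}\Bigr)=O(d!\,m).$$

If $P$ is empty, this is reported. Otherwise we obtain $x(\lambda)=u+\lambda w$, which for all large $\lambda$ lies in $P$ and minimizes $f$ there. This means that
$$c\cdot x(\lambda)-c\cdot z\ \ge\ \frac{\|x(\lambda)\|^2-\|z\|^2}{\lambda}\qquad\text{for every }z\in P.$$
Let $\lambda\to\infty$. If $w=0$, the right side tends to $0$, so $u$ is optimal. If $w\ne0$, it tends to $+\infty$, so the program is unbounded in direction $w$. □

When the optimum is not unique one may prefer an optimal *vertex*, which the customary purification supplies. As long as the normals of the constraints tight at $u$ do not span $\mathbb R^d$, choose $r\neq0$ orthogonal to all of them. Optimality forces $c\cdot r=0$. Move $u$ along $r$ or $-r$ until a constraint blocks it, which raises the rank of the tight normals. (If neither direction is blocked, then $P$ contains a line and has no vertex.) There are at most $d$ moves, at a total cost of $O(d^3m)=O(d!\,m)$.

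## 3. Convex Hulls

Fix $d>3$; implied constants may now depend on $d$. As in [S1], we are given $n>d$ points in $\mathbb R^d$, no $d+1$ of them on a hyperplane, and we want the *facet graph* of their convex hull. Its nodes are the facets, each given by its $d$ vertices, and its edges are the ridges.

Take any $d+1$ of the points as $p_1,\dots,p_{d+1}$ and move the origin to their centroid. Let $p_{d+2},\dots,p_n$ be the others in uniformly random order. For $i\ge d+1$ consider
$$Q_i=\{y: p_j\cdot y\le1\text{ for all }j\le i\},$$
the polytope polar to $\operatorname{conv}\{p_1,\dots,p_i\}$. Call $j\le i$ a *label* of a vertex $y$ of $Q_i$ if $p_j\cdot y=1$. By general position no $y$ satisfies $d+1$ of the $n$ equations $p_j\cdot y=1$. So $Q_i$ is simple: every vertex has exactly $d$ labels, and dropping any $t$ of them specifies a $t$-dimensional face through it. By polarity, the labeled graph of vertices and edges of $Q_n$ is the facet graph we want.

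We use two elementary properties of polytopes [Z, Chapter 3]. The graph of a polytope is connected; and if height is measured by a linear function, a vertex with no strictly higher neighbor is a highest vertex. Consequently the vertices above any given height induce a connected graph, since from each of them one can climb to the top face.

We also need the bound
$$N_i\le2\binom{i}{\lfloor d/2\rfloor}\tag{3}$$
on the number $N_i$ of vertices of $Q_i$. Its proof, from [S2], is as follows. Choose a linear height function that takes distinct values at the vertices. Each vertex has $\lceil d/2\rceil$ edges that all go up or all go down, and is then the bottom or the top of the face they span. That face is specified by $\lfloor d/2\rfloor$ labels, and it has only one bottom and one top.

With each vertex we store its coordinates, its labels, and, for each label, the neighbor reached by dropping it. To allow sampling we keep pointers to the current vertices in an array. Each vertex knows its position there, and a deletion moves the last entry into the gap.

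The simplex $Q_{d+1}$ is built in constant time. To pass from $Q_{i-1}$ to $Q_i$, call $p_i\cdot y$ the *height* of $y$. No vertex of $Q_{i-1}$ has height exactly $1$, and the set $D$ of vertices higher than $1$ must be cut off.

(i) Draw $i$ vertices of $Q_{i-1}$ uniformly and independently. Start at a highest one of them, and move to a strictly higher neighbor as long as there is one.

(ii) If the vertex reached is lower than $1$, then $Q_i=Q_{i-1}$ and the insertion is finished. Otherwise find $D$ by a graph search from that vertex through vertices higher than $1$.

(iii) On every edge leaving $D$, create a vertex at height $1$. Give it the label $i$ and the $d-1$ labels of the edge, and join it to the lower end of the edge. In each of the $d-1$ polygons (two-dimensional faces) containing the edge, walk from the new vertex along the boundary through $D$ to the other edge leaving $D$, and join the new vertices on these two edges. Finally delete $D$.

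Step (i) ends at a highest vertex and $D$ is connected, so step (ii) is correct. Step (iii) is the usual way of cutting a polytope: the vertices and edges of the new facet are the intersections of its hyperplane with the old edges and polygons.

A polygon is specified by $d-2$ labels, so each move along its boundary takes constant time. Each vertex of $D$ lies on $\binom d2$ polygons and is passed at most twice in each. Thus steps (ii) and (iii) take time $O(1+|D|)$. Since a vertex is deleted only once, their total cost is $O(n)$ plus a constant per vertex ever created. The cost of step (i) is bounded by the argument of [Al].

**Lemma 3.** *Given $Q_{i-1}$, the expected number of moves in step (i) is at most $N_{i-1}/(i+1)$.*

*Proof.* Let $X$ be the number of vertices strictly higher than all $i$ samples. Each move reaches a new one of these, so there are at most $X$ moves. Now $\mathrm E[X]/N_{i-1}$ is the probability that one further sample would be strictly higher than the first $i$, and by symmetry this is at most $1/(i+1)$. □

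Adding up the costs gives the second result.

**Theorem 2.** *For fixed $d>3$, the facet graph of the convex hull of $n>d$ points in $\mathbb R^d$, no $d+1$ of them on a hyperplane, can be constructed in expected time $O(n^{\lfloor d/2\rfloor})$.*

*Proof.* The vertices created by inserting $p_i$ are the vertices of $Q_i$ with label $i$. Condition on the set $\{p_1,\dots,p_i\}$. This fixes the polytope $Q_i$, and $p_i$ is uniform among $i-d-1$ points. Every vertex has $d$ labels, so the expected number created is at most $dN_i/(i-d-1)$. As $i-d-1\ge i/(d+2)$, this is $O(i^{\lfloor d/2\rfloor-1})$ by (3).

By Lemma 3 and (3), step (i) takes expected time $O(i+i^{\lfloor d/2\rfloor-1})$. Since $\lfloor d/2\rfloor\ge2$, the total expected time is
$$\sum_{i=d+2}^n O\bigl(i+i^{\lfloor d/2\rfloor-1}\bigr)=O(n^{\lfloor d/2\rfloor}).\qquad\square$$

## 4. Remarks

The algorithm of [S1] selects the lexicographically largest optimum. If that point exists and is wanted, Theorem 1 also provides it. Maximize $c\cdot x,x_1,\dots,x_d$ in turn, each time restricting to the hyperplane on which the maximum is attained, and skipping any function that is already constant on the current affine subspace. The dimension drops with every program solved, so the expected time is $O(\sum_{k\le d}k!\,m)=O(d!\,m)$.

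The certificates in Section 2 belong to the analysis and are never computed. Carrying the matrix $A$ through the recursion, rather than passing to orthonormal coordinates as in [Wa], keeps all operations rational. We make no claim about numerical stability.

General position in Theorem 2 is the same hypothesis as in [S1], where other inputs are treated by symbolic perturbation. Since our algorithm stores only the current graph, (3) also bounds its space by $O(n^{\lfloor d/2\rfloor})$ in the worst case.
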